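\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RE}{{\rm E}}
\newcommand{\RP}{{\rm P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\large\bf The price of sure screening in sparse high dimensional\\ varying coefficient models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A screening procedure accepts irrelevant covariates in order not to lose relevant ones. We determine the terms of this exchange in varying coefficient models with at most $s$ nonzero coefficient functions of H\"older smoothness $\alpha\ge1$. The errors and covariates are sub-Gaussian. The conditional covariance of the covariates is well conditioned, but is otherwise an arbitrary unknown function of the index variable. To miss at most $r$ relevant covariates while including at most $D$ irrelevant ones, the necessary and sufficient squared signal strength is, up to a factor $n^{o(1)}$,
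\[
n^{-4\alpha/(4\alpha+1)}+s\Big(\frac sn\Big)^{2\alpha}\Big(\frac1{D+1}+\frac1{r+1+D/s}\Big).
\]
We prove this for $p\ge n$ candidates with $\log p\le e^{\sqrt{\log n}}$, and for $s\le n^{2\alpha/(2\alpha+1)}$, $r\le s/\log n$ and $D\le s^{1+1/(2\alpha+2)}$. Thus sure screening can require a list polynomially longer than the true model. The lower bound rests on Gaussian models in which the sample carries almost no information on which of $s^{1-o(1)}$ groups of covariates is relevant. The upper bound is attained in polynomial time by forward procedures that use $s$, $\alpha$ and the constants in the assumptions. The screening procedure deliberately retains some covariates that show no association with the response.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of $(X,T,Y)$ from the varying coefficient model
\begin{equation}
Y=\sum_{j=1}^p\beta_j(T)X_j+\epsilon,\qquad T\in[0,1]. \label{model}
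\end{equation}
One covariate may be the constant 1. The set $S_0=\{j:\beta_j\not\equiv0\}$ has at most $s$ elements, and each nonzero coefficient function has $L_2$ norm at least $\rho$. We call a data-dependent set $\widehat S$ {\it $(r,D)$-correct} if
\[
\#(S_0\setminus\widehat S)\le r\quad\mbox{and}\quad\#(\widehat S\setminus S_0)\le D .
\]
Exact selection is the case $r=D=0$. Sure screening \cite{FL} is the case $r=0$ with $D$ large.

Many procedures pursue one of these two goals in model (\ref{model}). They include the group Lasso \cite{WHL} and several forms of independence screening \cite{CHLP,FMD,LLW}. Cheng, Honda and Zhang \cite{CHZ} pursue both with one forward procedure. They prove that it selects consistently when relevant covariates dominate irrelevant ones in every partial regression. Under a weaker condition they recommend it as a screening device.

This raises a question that sufficient conditions cannot settle. How much easier is screening than selection, and how long must the list be? In well-conditioned sparse linear models, the two goals need the same signal strength up to logarithmic factors \cite{Ver,Wai}. The same holds in the additive white noise model, where selection is governed by the nonparametric testing rate \cite{BS,IS}. For model (\ref{model}), Klopp and Pensky \cite{KP} obtained minimax rates for estimating the whole coefficient vector. These rates do not determine whether an individual covariate can be found.

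We show that model (\ref{model}) behaves differently once $s$ is large. Put
\[
\omega=e^{\sqrt{\log n}},\qquad\lambda_0=n^{-4\alpha/(4\alpha+1)},\qquad B=s(s/n)^{2\alpha},
\]
where $\alpha\ge1$ is the smoothness of the coefficient functions, and suppose that
\begin{equation}
n\le p,\qquad\log p\le\omega,\qquad1\le s\le n^{2\alpha/(2\alpha+1)}. \label{range}
\end{equation}
We consider sub-Gaussian errors, and sub-Gaussian covariates for which the eigenvalues of $\Sigma(t)=\RE(XX^T|T=t)$ are bounded away from zero and infinity. For $r\le s/\log n$ and $D\le s^{1+1/(2\alpha+2)}$, the smallest $\rho^2$ that permits $(r,D)$-correct selection is
\begin{equation}
\Psi(r,D)=\lambda_0+B\Big(\frac1{D+1}+\frac1{r+1+D/s}\Big), \label{psi}
\end{equation}
up to a bounded power of $\omega$. When $B$ is polynomially larger than $\lambda_0$, this has three consequences within the stated range, all up to such powers.

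First, exact selection needs $\rho^2\ge B$, and allowing misses does not help to avoid false inclusions. Second, the first $s$ false inclusions do nothing for sure screening. As $\rho^2$ falls through $B$, the number that is needed jumps from zero to $s$. Third, for $\lambda_0<\rho^2<B$ that number is $sB/\rho^2$. In contrast, $B/\rho^2$ false inclusions suffice if as many misses are allowed. Each miss that we refuse to accept therefore costs $s$ false inclusions.

The quantity $B$ has a simple origin. An interval of index values shorter than $s/n$ typically holds fewer observations than there are relevant covariates. Oscillations of the coefficient functions on that scale cannot be fitted, and their total energy can be of order $B$. If $\Sigma(t)$ oscillates on the same scale, this energy can cancel the visible effect of a relevant covariate. Our screening procedure measures how exposed each candidate is to such cancellation, and keeps the exposed ones.

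Several ingredients have precedents. The term $\lambda_0$ and its lower bound go back to Ingster \cite{Ing}. Forward--backward selection, and the counting of greedy steps by ordered signal sizes, are due to Zhang \cite{Zh1,Zh2} for linear models. Undersmoothing the other coefficients is the idea of the two-step estimator \cite{FZ}. Deleting diagonal terms is standard in the estimation of quadratic functionals. Keeping a covariate for its relation to other covariates recalls double selection \cite{BCH}.

The lower bounds closest to ours concern linear regression with unknown covariance: Kong and Valiant \cite{KV} treat the unexplained variance, and Lu \cite{Lu} a single coefficient. The effect of an irregular design on nonparametric functionals is studied in \cite{AL,GH}. A lower bound for screening needs many mutually indistinguishable hypotheses, each with exact zeros. We obtain them from a contracting coupling of rotations, in the spirit of \cite{Oli}.

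The result has limits. Its upper and lower bounds differ by a subpolynomial factor. It does not cover arbitrarily long lists, and the procedures are not adaptive to $s$ and $\alpha$.

Section \ref{sec:method} describes the procedures. Section \ref{sec:theory} states the assumptions and theorems. Section \ref{sec:example} works out the twice differentiable case, and Section \ref{sec:proofs} contains the proofs.

\section{Method}\label{sec:method}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2[0,1]$ norm of a scalar or vector valued function. For matrices, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. On $\RR^n$ we use $\la v,v'\ra_n=n^{-1}v^Tv'$ and its norm $\|\cdot\|_n$. The response vector is $\mathbf Y$. The letters $c$ and $C$ denote positive constants that depend only on the constants in the assumptions of Section \ref{sec:theory}.

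Let $q=\lceil\alpha\rceil$. Let $\cH$ be the set of functions whose derivatives of orders $0,\ldots,q-1$ are bounded by $R$, the last being H\"older continuous with exponent $\alpha-q+1$ and constant $R$. Let $\cP_m$ be the space of piecewise polynomials of degree less than $q$ on $m$ equal cells, and let $\pi_m$ be the $L_2$ projection onto it. For every cell $I$ we have the standard bounds
\begin{equation}
\sup_I g^2\le q^2m\|g1_I\|^2\quad(g\in\cP_m),\qquad\|\beta-\pi_m\beta\|_\infty\le Cm^{-\alpha}\quad(\beta\in\cH). \label{poly}
\end{equation}
The resolutions used by the procedures are powers of two, so these spaces are nested.

\subsection{A gain with two resolutions}

We fit the selected covariates at a fine resolution $N$ and examine candidates at a coarse resolution $L$. Put
\[
\lambda=\frac{\log p}n+\Big(\frac{\sqrt{\log p}}n\Big)^{4\alpha/(4\alpha+1)}.
\]
Let $N$ be the largest power of two not exceeding $n/(C_Ns\log p)$. Let $L$ be the largest power of two not exceeding $\min\{\lambda^{-1/(2\alpha)},N/C_L\}$.

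For a vector valued function $g$, let $Wg=(g(T_i)^TX_i)_{i\le n}$. For a scalar function $g$, let $W_jg=(g(T_i)X_{ij})_{i\le n}$. Let $P_A$ be the orthogonal projection onto $\sum_{j\in A}W_j\cP_N$, and put $P_A^\perp=I-P_A$. Let $\Pi_j$ be the orthogonal projection onto $W_j\cP_L$.

For an $n\times n$ matrix $H$, form $H^\circ$ by setting the entry $(i,i')$ to zero whenever $T_i$ and $T_{i'}$ lie in the same one of the $N$ fine cells. The gain of covariate $j$ over a set $A$ is
\[
Q_j(A)=\la P_A^\perp\mathbf Y,\ \Pi_j^\circ P_A^\perp\mathbf Y\ra_n .
\]
With $\Pi_j$ in place of $\Pi_j^\circ$, this would be the reduction in mean square from regressing the current residual on the candidate. Deleting the diagonal blocks centres the gain, even under heteroscedasticity.

\subsection{Forward--backward selection procedure}

Fix an integer $0\le r<s$, and put $K=C_Ks$ and $\tau=C_\tau\{\lambda+sN^{-2\alpha}/(r+1)\}$.

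\medskip\noindent{\bf Algorithm 1.} Start from $S=\emptyset$ and run $\lceil\log_3s\rceil+2$ rounds of the following two steps.
\begin{description}
\item{\it Forward step:} While $\#S<K-s$ and $\max_{j\notin S}Q_j(S)>\tau$, add a maximizing index to $S$.
\item{\it Backward step:} Replace $S$ by $\{j\in S:Q_j(S\setminus\{j\})>\tau\}$.
\end{description}

\subsection{Forward screening procedure}\label{sec:screen}

Fix an integer $1\le u\le s^{1/(2\alpha+2)}$, which controls the length of the list. Put $\ell=\log p$ and
\[
\tau'=\ell^{12\alpha}(\lambda_0+B/u).
\]
If $\tau'>1$ we return the empty set. Otherwise, let $m_1\le m_2\le m_3\le m_4$ be the smallest powers of two such that
\[
m_1^{-2\alpha}\le\tau',\qquad um_2^{-2\alpha}\le\tau',\qquad sm_3^{-2\alpha}\le u\tau',\qquad sm_4^{-2\alpha}\le\tau'.
\]

The procedure keeps a fixed core $S$ and a growing list $\Lambda$ disjoint from $S$. Let $\Theta$ be the space of $\RR^p$-valued functions whose coordinates lie in $\cP_{m_3}$ on $S$, lie in $\cP_{m_2}$ on $\Lambda$, and vanish elsewhere. For a random variable $U$, let $U^\perp$ be its residual after population projection onto $\{\theta(T)^TX:\theta\in\Theta\}$. For another finite dimensional space $\Theta'$, define $\xi(U,\Theta')\in\Theta'$ by
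\[
\la\xi(U,\Theta'),\theta\ra=\RE\{\theta(T)^TX\,U^\perp\},\qquad\theta\in\Theta'.
\]

Let $\Theta_j$ be a copy of $\cP_{m_1}$ placed in coordinate $j$. Let $\phi$ range over an orthonormal basis of $\cP_{m_1}$ in which each function is supported on one cell $I_\phi$. Let $\Theta_\phi$ consist of the functions that vanish outside $I_\phi$ and whose coordinates lie in $\cP_{m_4}$ on $S$ and vanish off $S$. The score of a candidate is
\begin{equation}
x_j=\|\xi(Y,\Theta_j)\|^2+u\tau'a_j,\qquad a_j=\frac1{m_1}\sum_\phi\|\xi(\phi(T)X_j,\Theta_\phi)\|^2. \label{score}
\end{equation}
The first term measures association with the response. Given $S$ and $\Lambda$, the term $a_j$ does not involve $Y$. It measures the rapidly varying correlation between the candidate and the core.

We estimate each squared norm in (\ref{score}) from fresh batches of $n_1=\lfloor n/\ell^4\rfloor$ observations. Define $w\in\Theta$ by $\la w,\theta\ra=\theta(T)^TX$ for $\theta\in\Theta$, and define $w'\in\Theta'$ in the same way. Write $\RE_i$ for the average over batch $i$. Starting from $\theta_0=0$, compute
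\begin{equation}
\theta_i=\theta_{i-1}+\eta\,\RE_i\{w(U-\la w,\theta_{i-1}\ra)\}\quad(1\le i\le k),\qquad
\widehat\xi=\RE_{k+1}\{w'(U-\la w,\theta_k\ra)\}, \label{iter}
\end{equation}
where $\eta=(C_TC_X)^{-1}$ and $k=\lceil C\log n\rceil$. Take the inner product of two independent copies of $\widehat\xi$, and then the median of $\lceil C\log p\rceil$ independent repetitions. Substituting these medians in (\ref{score}) gives $\widehat x_j$. The same batches serve all $j$ and $\phi$.

\medskip\noindent{\bf Algorithm 2.}
\begin{description}
\item{\it Initial step:} Obtain $S$ by running Algorithm 1 with $r=u-1$ on half of the sample. Set $\Lambda=\emptyset$.
\item{\it Sequential screening:} In each of $\lceil C\log n\rceil$ rounds, compute the scores from unused batches of the other half. Add to $\Lambda$ every $j\notin S\cup\Lambda$ with $\widehat x_j>\tau'$. After the last round, return $S\cup\Lambda$.
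\end{description}
The algorithm uses $O(\ell^3)$ batches, so there are enough observations for large $n$. Both algorithms run in time polynomial in $n$ and $p$.

\section{Assumptions and theoretical properties}\label{sec:theory}

Fix $\alpha\ge1$, $R>0$, $C_T\ge1$ and $C_X,C_E\ge4$.

\medskip\noindent{\bf Assumption T.} The density $f_T$ of $T$ lies between $1/C_T$ and $C_T$.

\medskip\noindent{\bf Assumption X.} For every unit vector $v\in\RR^p$,
\[
\RE\{(v^TX)^2|T\}\ge1/C_X\quad\mbox{and}\quad\RE[\exp\{(v^TX)^2/C_X\}|T]\le2 .
\]

\noindent{\bf Assumption E.} $\RE(\epsilon|X,T)=0$ and $\RE\{\exp(\epsilon^2/C_E)|X,T\}\le2$.

\medskip\noindent{\bf Assumption B.} $\#S_0\le s$, and $\beta_j\in\cH$ and $\|\beta_j\|\ge\rho$ for every $j\in S_0$.

\medskip
Let $\cM(s,\rho)$ be the class of models satisfying these assumptions. Assumption X restricts the eigenvalues of the whole matrix $\Sigma(t)$, whereas \cite{CHZ} restrict only certain submatrices. On the other hand, we impose no dominance or smoothness condition on partial regressions, and no smoothness on $\Sigma(t)$.

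Our main result identifies (\ref{psi}) as the threshold.

\begin{thm}\label{main}
Assume (\ref{range}), and let $r$ and $D$ be integers with $0\le r\le s/\log n$ and $0\le D\le s^{1+1/(2\alpha+2)}$. There is a constant $C$ such that the following hold for all large $n$.
\begin{description}
\item (i) If $\rho^2\ge(\log p)^C\Psi(r,D)$, then one of the two algorithms, suitably tuned, is $(r,D)$-correct with probability at least $1-C/n$ under every model in $\cM(s,\rho)$.
\item (ii) If $\rho^2\le\omega^{-C}\Psi(r,D)$, then for every procedure there is a model in $\cM(s,\rho)$ under which it is $(r,D)$-correct with probability at most $1/10$. In this model $T$ is uniform, and $(X,\epsilon)$ is Gaussian given $T$.
\end{description}
\end{thm}

Part (i) follows from the next two theorems. The first of them also covers ultra-high dimensions. For $M\subset S_0$, write $\cE(M)=\sum_{j\in M}\|\beta_j\|^2$.

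\begin{thm}\label{select}
The constants $C_K,C_N,C_L,C_\tau$ can be chosen so that the following holds. Suppose that $p\ge n$, $s\log p\le cn$, $0\le r<s$ and
\[
\rho^2\ge C\Big\{\lambda+\frac s{r+1}\Big(\frac{s\log p}n\Big)^{2\alpha}\Big\}.
\]
Then under every model in $\cM(s,\rho)$, with probability at least $1-C/n$, the output of Algorithm 1 satisfies
\[
\#(\widehat S\triangle S_0)\le r\quad\mbox{and}\quad\cE(S_0\setminus\widehat S)\le2(r+1)\tau .
\]
\end{thm}

\begin{thm}\label{screen}
Assume (\ref{range}), $1\le u\le s^{1/(2\alpha+2)}$ and $\rho^2\ge C(\log p)^{12\alpha}(\lambda_0+B/u)$, and let $n$ be large. Then under every model in $\cM(s,\rho)$, with probability at least $1-C/n$, the output of Algorithm 2 contains $S_0$ and has at most $C_Sus\log n$ elements. Here $C_S\ge1$ is a constant.
\end{thm}

The key to part (ii) is the following theorem. A covariate can have a constant coefficient of size nearly $\sqrt B$ and yet be indistinguishable from almost $s$ irrelevant covariates.

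\begin{thm}\label{hide}
Let $p\ge n$ and $n^{1/3}\le s\le n^{2\alpha/(2\alpha+1)}$, with $n$ large. Let $A_1,\ldots,A_J$ be disjoint groups of $g$ indices each, where $J\le s/(25\sqrt{\log n})$ and $Jg\le p/2$. Then there are a set $A_0$ of at most $s/2$ other indices, a number $\vartheta$ with $\omega^{-C}B\le\vartheta^2\le R^2/16$, and priors $\mu_1,\ldots,\mu_J$ on models (\ref{model}), with the following properties.
\begin{description}
\item (i) In each model, $T$ is uniform and $X$ given $T$ is centred Gaussian with covariance eigenvalues in $[1,3/2]$. The error is independent of $(X,T)$ and is centred Gaussian with variance in $[1,3/2]$.
\item (ii) Under $\mu_i$, we have $\beta_j\equiv\vartheta/\sqrt g$ for $j\in A_i$. For $j\in A_0$ we have $\beta_j\in\cH$ and $\|\beta_j\|\ge R/4$. All other coefficients vanish.
\item (iii) The marginal laws of the whole sample under any two of the priors are within $1/n$ in total variation.
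\end{description}
If $s\ge n^{2/3+\delta}$ for a fixed $\delta>0$, then in addition every entry of $\Sigma(t)$ is Lipschitz in $t$, with a constant that tends to zero.
\end{thm}

\section{An illustration}\label{sec:example}

We report no numerical experiments. Instead we evaluate the threshold for $\alpha=2$, the smoothness considered in \cite{CHZ}, ignoring powers of $\omega$.

If $s\le n^{28/45}$, every goal covered by Theorem \ref{main} has threshold $\rho^2=n^{-8/9}$. This includes the polylogarithmic sparsity studied in \cite{CHZ}, whose sufficient condition requires squared signals above $n^{-4/5}$.

For larger $s$ the goals separate. Table \ref{tab} gives the thresholds at $s=n^{3/4}$. At $\rho^2=n^{-3/8}$, one can recover $S_0$ up to $n^{1/8}$ errors. A list guaranteed to contain $S_0$ must have $n^{7/8}$ members.

\begin{table}[h]
\centering
\caption{Thresholds for $\alpha=2$ and $s=n^{3/4}$.}\label{tab}
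\begin{tabular}{|l|c|c|c|}\hline
Goal&$r$&$D$&$\rho^2$\\\hline
Exact selection&0&0&$n^{-1/4}$\\
No false inclusion&$s/\log n$&0&$n^{-1/4}$\\
Sure screening&0&$s$&$n^{-1/4}$\\
Sure screening&0&$n^{4/5}$&$n^{-3/10}$\\
Sure screening&0&$n^{7/8}$&$n^{-3/8}$\\
Few errors of each kind&$n^{1/8}$&$n^{1/8}$&$n^{-3/8}$\\
Almost full recovery&$s/\log n$&$s/\log n$&$n^{-8/9}$\\\hline
\end{tabular}
\end{table}

If $s\le n^{56/87}$, the threshold has already fallen to $n^{-8/9}$ at $D=s^{7/6}$. The lower bound $\lambda_0$ is proved below for all $D\le p/100$, so in this case (\ref{psi}) is the threshold for all such $D$. For larger $s$, the threshold for $D>s^{7/6}$ remains open in general.

\section{Proofs}\label{sec:proofs}

We first state six lemmas, which are verified in Section \ref{sec:lemmas}.

The first three concern Algorithm 1, under the conditions of Theorem \ref{select}. The constants are chosen in the order $C_L,C_K,C_N,C_\tau$, and the constant in the signal condition is chosen last. The constants in the conclusions of these lemmas do not depend on those choices. The definitions give
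\begin{equation}
(\sqrt{L\log p}+\log p)/n\le\lambda,\qquad L^{-2\alpha}\le C\tau, \label{res}
\end{equation}
and the signal condition makes $\rho^2/\tau$ as large as we wish.

For $M\subset S_0$, let $f_M=\sum_{j\in M}W_j\pi_N\beta_j$. Write $\mathbf Y=f+e+\boldsymbol\epsilon$, where $f=f_{S_0}$ and $e$ is the approximation error. Put $C_0=2C_TC_X$, $c_0=1/C_0$ and $\kappa_0=C_0/c_0$, and
\begin{equation}
\Delta_h=sN^{-2\alpha}+h\lambda\le\tau(h+r+1)/C_\tau. \label{delta}
\end{equation}

\begin{lem}\label{design}
With probability at least $1-C/n$, we have $\|e\|_n^2\le CsN^{-2\alpha}$, and
\[
c_0\|g\|^2\le\|Wg\|_n^2\le C_0\|g\|^2
\]
for all $g\in\cP_N^p$ with at most $K$ nonzero coordinates.
\end{lem}

A single gain may be noisy when the current set depends on the data, but sums of gains can be controlled. For $S$ with $\#S\le K$, consider collections $\{(j,S_j):j\in V\}$ of three kinds:
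\begin{description}
\item (a) $V\subset S_0\setminus S$ and $S_j=S$;
\item (b) $V\subset\{j_1,\ldots,j_k\}$ for distinct $j_1,\ldots,j_k\notin S$, and $S_{j_i}=S\cup\{j_1,\ldots,j_{i-1}\}$;
\item (c) $V\subset S$ and $S_j=S\setminus\{j\}$.
\end{description}
A collection has {\it size at most $h$} if $\#(S\triangle S_0)$, $\#V$ and, in case (b), $k$ are all at most $h$. Put $H=\sum_{j\in V}P_{S_j}^\perp\Pi_jP_{S_j}^\perp$. Each $P_A$ is block diagonal over the fine cells, so $\sum_{j\in V}Q_j(S_j)=\la\mathbf Y,H^\circ\mathbf Y\ra_n$.

\begin{lem}\label{noise}
With probability at least $1-C/n$, for all integers $h\ge1$ and all collections of size at most $h$, we have $\|H^\circ\|_{op}\le2\kappa_0$ and
\[
\Big|\sum_{j\in V}Q_j(S_j)-\la f,H^\circ f\ra_n\Big|\le C\big(\|H^\circ f\|_n\sqrt{\Delta_h}+\Delta_h\big).
\]
\end{lem}

\begin{lem}\label{signal}
On the event of Lemma \ref{design}, let $\#(S\cup S_0)\le K$, $M'\subset M\subset S_0\setminus S$ and $v=P_S^\perp f_M$. Then
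\[
c_0\cE(M)/2\le\|v\|_n^2\le C_0\cE(M).
\]
If $\cE(M\setminus M')\le\|v\|_n^2/(16C_0)$, then also $\sum_{j\in M'}\la v,\Pi_j^\circ v\ra_n\ge\|v\|_n^2/(16\kappa_0)$.
\end{lem}

The next two lemmas concern Section \ref{sec:screen}, with $S$ and $\Lambda$ fixed.

\begin{lem}\label{local}
If $U=g(T)^TX$, then $U^\perp=\tilde g(T)^TX$ with $\sup_t|\tilde g(t)|\le C\sup_t|g(t)|$. If $g$ vanishes on a cell of $\cP_{m_2}$, then so does $\tilde g$.
\end{lem}

\begin{lem}\label{estimate}
Suppose that $m_3\le n$, $m_3\#S+m_2\#\Lambda\le cn_1$, $\RE U^2\le Cn$, and $\RE\{(U^\perp)^4|T\}\le\sigma^4$ with $\sigma\ge1$. Put $\xi=\xi(U,\Theta')$. With probability at least $1-p^{-4}$, the median estimate differs from $\|\xi\|^2$ by at most
\[
\|\xi\|^2/2+C\sigma^2\sqrt{\dim\Theta'}/n_1 .
\]
\end{lem}

The last lemma drives the coupling in Theorem \ref{hide}.

\begin{lem}\label{rotate}
Let $\Gamma$ be an orthogonal matrix and $P$ an orthogonal projection. There is an orthogonal matrix $\Gamma'$, measurable in $(\Gamma,P)$, such that $P\Gamma'=P\Gamma$ and $\|\Gamma'-I\|_F^2\le3\|P(\Gamma-I)\|_F^2$.
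\end{lem}

\subsection{Proofs of Theorems \ref{main}--\ref{hide}}

\noindent{\bf Proof of Theorem \ref{select}.}
We work on the events of Lemmas \ref{design} and \ref{noise}. Write $F(S)=\|P_S^\perp f\|_n^2$. The cap in the forward step ensures that $\#(S\cup S_0)\le K$ throughout.

Lemma \ref{signal} and case (a) of Lemma \ref{noise} give a constant $C_1$ with the following property. Let $M=S_0\setminus S$ and $M'\subset M$, and suppose that
\[
\#(S\triangle S_0)\le h,\qquad F(S)\ge C_1\Delta_h,\qquad\cE(M\setminus M')\le F(S)/(16C_0).
\]
Then $\sum_{j\in M'}Q_j(S)\ge F(S)/(32\kappa_0)\ge c\,\cE(M')$. In particular $M'$ is nonempty, and
\begin{equation}
\max_{j\notin S}Q_j(S)\ge c\min_{j\in M'}\|\beta_j\|^2. \label{gain}
\end{equation}

{\it Length of a forward step.} Let the step start from $S$ with $h_0=\#(S\triangle S_0)\le s$. Suppose that it makes $k\ge1$ additions, and put $h=h_0+k$. Let $S^i$ be the set after $i$ additions, let $F_i=F(S^i)$, and let $Q^i>\tau$ be the gain of the $i$th addition.

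The projections $E_i=P_{S^i}-P_{S^{i-1}}$ are block diagonal and mutually orthogonal, and $P_{S^{i-1}}^\perp\Pi_{j_i}=E_i\Pi_{j_i}$. In case (b) we therefore have $H^\circ=\sum E_i\Pi_{j_i}^\circ E_i$. Moreover $\Pi_j^\circ\preceq\Pi_j\preceq I$ and $\|E_if\|_n^2=F_{i-1}-F_i$. Lemma \ref{noise} gives, for sums over any subset of the additions,
\begin{equation}
\sum Q^i\le2\sum(F_{i-1}-F_i)+C\Delta_h. \label{tele}
\end{equation}
We divide the additions into three classes.

The first class has $Q^i>4(F_{i-1}-F_i)$. By (\ref{tele}), it has at most $C\Delta_h/\tau$ members.

The second class consists of the other additions with $F_{i-1}<C_1\Delta_h$. Each lowers $F$ by at least $\tau/4$, so there are at most $4C_1\Delta_h/\tau$ of them.

For the third class, list the values $\|\beta_j\|^2$, $j\in S_0\setminus S$, as $b_1\ge b_2\ge\cdots$, and put $t_l=16C_0\sum_{l'>l}b_{l'}$. Then $F_0\le t_0$. If $F_{i-1}\in(t_l,t_{l-1}]$, apply (\ref{gain}) with $M'$ equal to those of the $l$ largest signals that are still missing. This shows that the addition lowers $F$ by at least $cb_l/4$. The interval has length $16C_0b_l$, so at most $C$ such additions start in it. Hence the third class has at most $Ch_0$ members.

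Altogether $k\le Ch_0+C\Delta_{h_0+k}/\tau$. By (\ref{delta}), for large $C_\tau$ we obtain
\[
h_0+k\le\bar h:=C_2(h_0+r+1),
\]
where the integer $C_2$ does not depend on $C_K$. This bound also holds when $k=0$. Choose $C_K=2C_2+3$. Then the cap is never reached, and the step ends at a set $S^+$ over which all gains are at most $\tau$. Since $c\rho^2>\tau$, (\ref{gain}) with $M'=M$ forces $F(S^+)<C_1\Delta_{\bar h}$. Thus $M^+=S_0\setminus S^+$ satisfies $\cE(M^+)\le C\Delta_{\bar h}$.

{\it The backward step.} Let $V_1$ be the irrelevant indices that are kept and $V_2$ the relevant indices that are deleted. The new set $S'$ has $h'=\#M^++\#V_1+\#V_2$ errors. Put $\Delta=\Delta_{\bar h+h'}$.

In case (c) of Lemma \ref{noise} we have $H^\circ f=H^\circ(f_{V\cap S_0}+f_{M^+})$. Taking $V=V_1$ gives $\tau\#V_1\le C\Delta$. For $V=V_2$, apply Lemma \ref{signal} to $S^+\setminus\{j\}$ with $M=M'=\{j\}$, and sum over $j\in V_2$. This gives $\la f_{V_2},H^\circ f_{V_2}\ra_n\ge c\,\cE(V_2)$. Bounding the cross terms by the Cauchy--Schwarz inequality, we get
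\[
\tau\#V_2\ge c\,\cE(V_2)/2-C\Delta .
\]
Since $\rho^2/\tau$ is large, it follows that $\cE(V_2)\le C\Delta$. Therefore
\[
\tau h'\le\tau\#V_1+\cE(S_0\setminus S')\le C\Delta_{\bar h+h'}.
\]
By (\ref{delta}), a large $C_\tau$ yields
\[
h'\le(h_0+r+1)/3\le s,\qquad\cE(S_0\setminus S')\le\tau(h_0+r+1).
\]

After $t$ rounds the number of errors is thus at most $(r+1)/2+3^{-t}s$. This is less than $r+1$ once $t\ge\lceil\log_3s\rceil+1$. In the last round $h_0\le r$, which gives the bound on $\cE$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{screen}.}
If $\tau'>1$, the signal condition with $C>R^2$ forces $S_0=\emptyset$. So assume that $\tau'\le1$. By Theorem \ref{select}, we may condition on a core $S$ with
\[
\#(S\triangle S_0)<u,\qquad\#S\le2s,\qquad\cE(S_0\setminus S)\le2u\tau'.
\]
Consider one round, conditionally on the earlier ones. Suppose inductively that $\#\Lambda\le Cus\log n$. Write $\beta_A$ for the coefficient vector with the coordinates outside $A$ set to zero. Put $z_j=\xi(Y,\Theta_j)$ and $\xi_{j\phi}=\xi(\phi(T)X_j,\Theta_\phi)$.

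{\it Accuracy of the scores.} The definitions and the bound $u^{2\alpha+2}\le s$ give
\begin{equation}
sm_3\le2n/\ell^6,\qquad usm_2\le2n/\ell^6,\qquad m_1m_4\le4m_2m_3,\qquad m_1\le2n^{2/5}. \label{sizes}
\end{equation}
Hence $m_3\#S+m_2\#\Lambda=o(n_1)$, as Lemma \ref{estimate} requires.

We have $Y^\perp=\epsilon+(g^TX)^\perp$ with $g=\beta-\pi_{m_3}\beta_S$. By (\ref{poly}), $\|\beta_j\|_\infty^2\le C(m_1\|\beta_j\|^2+\tau')$. Using this for $j\in S_0\setminus S$, we obtain
\[
\|g\|^2\le Cu\tau',\qquad\sup_t|g(t)|^2\le Cm_1u\tau'.
\]
By Lemmas \ref{local} and \ref{estimate}, the additive error in estimating $\|z_j\|^2$ is at most $C(1+m_1u\tau')\sqrt{m_1}/n_1$. This is $o(\tau')$, because $(\tau')^{1+1/(4\alpha)}\ge\ell^{12}/n$ and $m_1^{3/2}u\le Cn^{3/5+1/4}$.

For $U=\phi(T)X_j$ we can take $\sigma^2=Cm_1$, and $\dim\Theta_\phi\le2sqm_4/m_1$. By (\ref{sizes}), the additive error in estimating $a_j$ is at most
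\[
C\sqrt{sm_1m_4}/n_1\le C/(\ell^2\sqrt{us})=o(1/u).
\]
A union bound shows that, with probability at least $1-Cp^{-2}$, we have $|\widehat x_j-x_j|\le x_j/2+\tau'/2$ for every candidate. Then each added index has $x_j>\tau'/3$, and each other candidate has $x_j\le3\tau'$.

{\it Few indices are added.} By duality and Assumption X,
\[
\sum_j\|z_j\|^2\le C\|g\|^2\le Cu\tau'.
\]
Next fix $\phi$, and consider the $\#S\times p$ matrix with columns $\RE\{X_S(\phi X_j)^\perp|T=t\}$. Apply Lemma \ref{local} to $\phi(T)v^TX$ for unit vectors $v$. It shows that this matrix vanishes for $t\notin I_\phi$ and has operator norm at most $C\sqrt{m_1}$. The matrix has at most $2s$ rows, so its squared Frobenius norm is at most $Csm_1$.

Now $\xi_{j\phi}$ is an $L_2$ projection of $f_T$ times the $j$th column. Hence $\sum_j\|\xi_{j\phi}\|^2\le Cs$, and so $\sum_ja_j\le Cs$. It follows that $\sum_jx_j\le Cus\tau'$. The round therefore adds at most $Cus$ indices, with a constant that does not depend on $\Lambda$. This closes the induction and proves the bound on the size of the output.

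{\it The missing energy contracts.} Split $S_0\setminus(S\cup\Lambda)$ into the set $M_1$ added in this round and the remainder $M_2$. Suppose that $M_2\ne\emptyset$. Put $b=\pi_{m_1}\beta_{M_2}$ and $g_1=(\pi_{m_4}-\pi_{m_3})\beta_S$. Then
\[
Y^\perp=\epsilon+\{(b+g_1+g_2)^TX\}^\perp,
\]
where
\[
g_2=(\beta_S-\pi_{m_4}\beta_S)+(\beta_\Lambda-\pi_{m_2}\beta_\Lambda)+(\beta_{M_2}-b)+\beta_{M_1}.
\]
The list $\Lambda$ contains fewer than $u$ relevant indices. Thus (\ref{poly}) gives
\[
\|g_2\|^2\le C\tau'\#M_2+\cE(M_1),\qquad\sup_t|g_1(t)|^2\le Cu\tau'.
\]
Expand $b_j$ in the basis $\phi$. Since $g_11_{I_\phi}\in\Theta_\phi$ and $\|g_11_{I_\phi}\|^2\le Cu\tau'/m_1$,
\[
|\RE\{(b_jX_j)^\perp g_1^TX\}|=\Big|\sum_\phi\la b_j,\phi\ra\la\xi_{j\phi},g_11_{I_\phi}\ra\Big|\le C\|b_j\|\sqrt{u\tau'a_j}.
\]
The set $M_2$ is disjoint from $S\cup\Lambda$, so Assumption X gives
\begin{align*}
c\|b\|^2&\le\RE[\{(b^TX)^\perp\}^2]
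=\sum_{j\in M_2}\la z_j,b_j\ra-\RE\{(b^TX)^\perp(g_1+g_2)^TX\}\\
&\le C\sum_{j\in M_2}\|b_j\|\sqrt{x_j}+C\|b\|\,\|g_2\|.
\end{align*}
Since $x_j\le3\tau'$ on $M_2$, we obtain $\cE(M_2)\le C\{\tau'\#M_2+\cE(M_1)\}$. The signal condition absorbs the first term. Hence $\cE(M_2)\le(1-c)\cE(M_1\cup M_2)$.

The missing energy starts at no more than $sR^2$, and $\rho^2\ge1/n$. After $C\log n$ rounds it is less than $\rho^2$, so no relevant index is missing. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{hide}.}
Put $\kappa=1/5$ and
\[
k=\lceil6\sqrt{\log n}\rceil,\quad d=\Big\lfloor\frac s{4k}\Big\rfloor,\quad m=\frac d\omega,\quad N=\Big\lceil\frac{4n}m\Big\rceil,\quad b=\frac{\sqrt d\,N^{-\alpha}}{(\log n)^2}.
\]
For large $n$ we have $J\le d$ and $\omega^{-C}B\le b^2\le(\log n)^{-4}$.

{\it Construction.} Take a smooth function $\psi$ supported in $[-3/4,3/4]$ with $\sum_{\nu\in\mathbb Z}\psi(x-\nu)^2=1$. Take a smooth function $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-3/4,3/4]$. Write $\psi_\nu=\psi(NT-\nu)$ and $\chi_\nu=\chi(NT-\nu)$.

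For $\nu=0,\ldots,N$, call $[(\nu-1)/N,(\nu+1)/N)$ the $\nu$th window. Almost surely, the uniform variable $T$ lies in exactly one window of each parity $a\in\{0,1\}$.

The parameters of the model are $d\times d$ orthogonal matrices $O_{\nu,l}$, $1\le l\le k$. They are drawn independently from Haar measure. Each observation has its own independent latent vectors $G_{\nu,0},\ldots,G_{\nu,k}\sim N(0,I_d)$. Every $\zeta$ below is a further independent standard normal variable or vector.

The covariates in $A_0$ form $2k$ blocks of dimension $d$:
\[
Z_{a,l}=\kappa\chi_\nu O_{\nu,l}(G_{\nu,l-1}+G_{\nu,l})+\{1+2\kappa^2(1-\chi_\nu^2)\}^{1/2}\zeta_{a,l},
\]
where $\nu$ is the window of parity $a$ that contains $T$. The blocks of each parity form a chain. We attach the groups to one end of the chains and the response to the other. Let
\[
V=\sum_\nu\psi_\nu G_{\nu,0},\qquad V'=\sum_\nu\psi_\nu G_{\nu,k}.
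\]
Put $X_j=\kappa V_h/\sqrt g+\zeta_j$ for $j\in A_h$, $1\le h\le J$, and $X_j=\zeta_j$ for all remaining indices. Under hypothesis $i$, put
\[
Y=bV_i'+\zeta+\frac R2\sum_{j\in A_0}X_j .
\]
Given $T$, the vector $X$ is independent noise with variances in $[1,1+2\kappa^2]$, plus a linear map of the latent vectors with norm at most $3\kappa$. Its covariance eigenvalues therefore lie in $[1,1+11\kappa^2]\subset[1,3/2]$.

{\it The regression function.} Fix the matrices $O_{\nu,l}$ and condition on $T$. A window with $\psi_\nu=0$ is independent of $(V,V')$. If $\psi_\nu\ne0$, then $\chi_\nu=1$, and $O_{\nu,l}^TZ_{a,l}$ equals $\kappa(G_{\nu,l-1}+G_{\nu,l})$ plus standard normal noise. The $d$ coordinates of this system are independent.

Let $\mathsf A$ be the $k\times(k+1)$ matrix that adds consecutive entries. In each coordinate, the conditional covariance of $(G_{\nu,0},\ldots,G_{\nu,k})$ given $Z$ is
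\[
(\gamma_{ll'})_{0\le l,l'\le k}=(I+\kappa^2\mathsf A^T\mathsf A)^{-1}.
\]
The conditional mean is a fixed linear map, of norm at most 1, of the corresponding coordinates of the vectors $O_{\nu,l}^TZ_{a,l}$. The matrix being inverted is tridiagonal, with off-diagonal entries $\kappa^2$ and eigenvalues in $[1,2]$. The cofactor formula gives $|\gamma_{0k}|\ge\kappa^{2k}2^{-k-1}$.

Given $(T,Z)$, the pairs $(V_h,V_h')$ are independent over $h$. Because $\sum_\nu\psi_\nu^2=1$, each pair has variances $\gamma_{00}$ and $\gamma_{kk}$ and covariance $\gamma_{0k}$, whatever the value of $T$. Within $A_i$, only $\bar X_i=g^{-1/2}\sum_{j\in A_i}X_j$ is informative, and it equals $\kappa V_i$ plus standard normal noise. Hence
\[
\RE(bV_i'|T,X)=\vartheta\bar X_i+\RE(bV_i'-\kappa\vartheta V_i|T,Z),\qquad\vartheta=\frac{\kappa b\gamma_{0k}}{1+\kappa^2\gamma_{00}}.
\]
We have $\omega^{-C}B\le\vartheta^2\le b^2$. The residual of $Y$ is Gaussian with a constant variance in $[1,1+b^2]$, so it is independent of $(X,T)$.

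The coefficient is exactly $\vartheta/\sqrt g$ on $A_i$ and exactly zero on the other groups. On $Z_{a,l}$ the coefficient vector is
\[
\frac R2\mathbf 1+c_l\sum_{\nu\equiv a\ ({\rm mod}\ 2)}\psi(Nt-\nu)O_{\nu,l}e_i,\qquad|c_l|\le2b,
\]
where $e_i$ is the $i$th coordinate vector.

An entry of a Haar matrix exceeds $x/\sqrt d$ in absolute value with probability at most $2e^{-x^2/2}$. So, outside an event of probability $o(n^{-2})$, all entries of all the matrices $O_{\nu,l}$ and $O_{\nu,l}O_{\nu,l+1}^T$ are at most $\log n/\sqrt d$ in absolute value. Define $\mu_i$ by conditioning on these bounds. The varying part of each coefficient then has H\"older norm $O(1/\log n)$. This proves (i) and (ii).

The nonconstant entries of $\Sigma(t)$ come from $\kappa^2\chi_\nu^2O_{\nu,l}O_{\nu,l+1}^T$ and $\kappa^2\psi_\nu O_{\nu,1}/\sqrt g$. Their Lipschitz constants are at most $CN\log n/\sqrt d$. This proves the final assertion of the theorem.

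{\it The coupling.} For (iii) we may use the unconditioned Haar prior, at a cost of $o(n^{-2})$. Condition on $T_1,\ldots,T_n$. By the Chernoff bound, every window holds at most $m$ observations, except with probability $(N+1)e^{-m/6}=o(n^{-2})$.

Fix $i\ne i'$. Fix also a window and drop its index. Let $G_l$ now be the matrix whose rows are the $l$th latent vectors of the observations in this window. Let $\Gamma_1$ be the permutation matrix that exchanges $i$ and $i'$. For $1\le l<k$, obtain $\Gamma_{l+1}$ by applying Lemma \ref{rotate} to $\Gamma_l$ and the projection $P_l$ onto the row space of $G_l$. Then
\[
G_l\Gamma_{l+1}=G_l\Gamma_l,
\]
and $\Gamma_l$ depends only on $G_1,\ldots,G_{l-1}$. Thus $P_l$ is independent of $\Gamma_l$, and $\RE P_l\preceq(m/d)I$. It follows that
\begin{equation}
\RE\|\Gamma_k-I\|_F^2\le4(3m/d)^{k-1}=4(3/\omega)^{k-1}=n^{-6+o(1)}. \label{contract}
\end{equation}

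Define
\[
\tilde G_0=G_0,\qquad\tilde G_l=G_l\Gamma_l\Gamma_1,\qquad\tilde O_l=O_l\Gamma_l\Gamma_1\qquad(1\le l\le k).
\]
Given $G_0,\ldots,G_{l-1}$, the matrix $\tilde G_l$ is standard Gaussian. Given all the $G_l$, the matrices $\tilde O_l$ are independent and Haar distributed. So $(\tilde G,\tilde O)$ has the same law as $(G,O)$.

We also have $\tilde G_{l-1}=G_{l-1}\Gamma_l\Gamma_1$ for every $l\ge1$; for $l=1$ this uses $\Gamma_1^2=I$. Therefore
\[
(\tilde G_{l-1}+\tilde G_l)\tilde O_l^T=(G_{l-1}+G_l)O_l^T .
\]
Carry out this construction independently in every window, and use the same covariate noise in both systems. The two systems then produce identical covariates.

Generate the response under hypothesis $i$ in the first system and under hypothesis $i'$ in the second. Given everything except the response noise, both response vectors are Gaussian with identity covariance. Let $\delta$ be the difference of their means. Since $\tilde G_ke_{i'}=G_k\Gamma_ke_i$ and $\sum_\nu\psi_\nu^2=1$,
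\[
|\delta|^2\le b^2\sum_\nu|G_{\nu,k}(\Gamma_{\nu,k}-I)e_i|^2 .
\]
The matrix $G_{\nu,k}$ is independent of $\Gamma_{\nu,k}$, and the windows have $2n$ rows in total. So (\ref{contract}) gives $\RE|\delta|^2\le n^{-5+o(1)}$. The total variation distance is at most $\RE|\delta|/2+o(n^{-2})$, which is less than $1/n$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{main}.}
(i) If $D<C_Ss(r+1)\log n$, run Algorithm 1 with $\min(r,D)$ in place of $r$. Otherwise run Algorithm 2 with $u=\lfloor D/(C_Ss\log n)\rfloor$, which satisfies $r+1\le u\le s^{1/(2\alpha+2)}$. In the respective cases, $B/\{\min(r,D)+1\}$ and $B/u$ are at most $C\Psi(r,D)\log n$. Theorems \ref{select} and \ref{screen} now give the result.

(ii) It suffices to treat the three terms of (\ref{psi}) separately. If $s<n^{1/3}$, then $B\le1/n$ and only $\lambda_0$ matters. Note also that $D=o(p)$.

{\it The term $\lambda_0$.} This part needs only $D\le p/100$. Let $T$ be uniform, and let $(X,\epsilon)$ be standard normal and independent of $T$. Form $g=2r+1\le s$ disjoint blocks of $\lfloor p/g\rfloor$ indices. Independently in each block $h$, choose a uniform index $j_h$ and give it the coefficient
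\[
a\sum_{\nu=0}^{m-1}\sigma_{h\nu}\varphi(mt-\nu),\qquad m=\lceil n^{2/(4\alpha+1)}\rceil,\quad a=c_1m^{-\alpha}.
\]
Here the $\sigma_{h\nu}$ are independent random signs, and $\varphi$ is a fixed smooth bump supported in $(0,1)$ with $|\varphi|\le1$. For small $c_1$, these functions lie in $\cH$ and have squared norm at least $c\lambda_0$.

Let $\RP$ be the resulting joint law, and let $\RP_h$ be the same law with the $h$th function replaced by zero. Condition on the design, on $j_h$ and on the other functions. One plus the chi-square divergence between the two response laws is then $\prod_\nu\cosh y_\nu$, where
\[
y_\nu=a^2\sum_i\varphi(mT_i-\nu)^2X_{ij_h}^2 .
\]
The Kullback--Leibler divergence is thus at most $\sum_\nu\RE y_\nu^2/2\le2a^4n^2/m\le2c_1^4$. For small $c_1$, the laws of $(j_h,\mbox{data})$ under $\RP$ and $\RP_h$ are within $1/100$ in total variation.

We may replace $\widehat S$ by the empty set whenever $\#\widehat S>D+g$. Let $f_h$ be the fraction of block $h$ that lies in $\widehat S$. Under $\RP_h$ the index $j_h$ is independent of the data, so $\RP(j_h\in\widehat S)\le\RE f_h+1/50$. Also $\sum_hf_h\le(D+g)/\lfloor p/g\rfloor\le g/40$. The expected number of relevant indices found is therefore at most $g/20$. Correctness requires finding more than $g/2$, which has probability at most $1/10$.

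{\it The term $B/(r+1+D/s)$.} Apply Theorem \ref{hide} with
\[
g=\max\{2r+1,\lceil(D/s)\log n\rceil\},\qquad J=20+\lceil40D/g\rceil .
\]
For large $n$ its conditions hold, and $g\le s/2$. Since $g\le(r+1+D/s)\log n$, the models lie in $\cM(s,\rho)$ whenever $\rho^2\le\omega^{-C}B/(r+1+D/s)$.

Call a group {\it kept} if more than half of it lies in $\widehat S$. Let $\Omega_i$ be the event that $A_i$ is kept and that at most $1+2D/g$ groups are kept. Under $\mu_i$, correctness implies $\Omega_i$. At most $1+2D/g\le J/20$ of these events can occur together. By Theorem \ref{hide}(iii), the average over $i$ of the probability of $\Omega_i$ under $\mu_i$ is at most $1/20+1/n$. Hence the probability of correctness is at most $1/10$ under some model.

{\it The term $B/(D+1)$.} If $D\ge r$, this term is at most twice the preceding one. If $D<r$, apply Theorem \ref{hide} with $g=2D+1$ and $J=20+\lceil40r/g\rceil$. Then $Jg\le Cs/\log n$, so its conditions hold.

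Subtract from $Y$ the sum of the covariates in all $J$ groups, multiplied by $\vartheta/\sqrt g$. This transformation is the same for every $i$, so Theorem \ref{hide}(iii) still holds. Under $\mu_i$, the group $A_i$ is now irrelevant and the other groups are relevant. There are at most $s$ relevant covariates in all.

Call a group {\it dropped} if more than half of it lies outside $\widehat S$. Correctness under $\mu_i$ implies that $A_i$ is dropped and that at most $1+2r/g\le J/20$ groups are dropped. The same averaging argument completes the proof. \hfill$\Box$

\subsection{Proofs of lemmas}\label{sec:lemmas}

\noindent{\bf Proof of Lemma \ref{design}.}
Both quadratic forms split over the fine cells. Let $g$ have norm one and be supported on one cell, and put $U=g(T)^TX$. Then $2c_0\le\RE U^2\le C_0/2$. By (\ref{poly}) and Assumption X,
\[
\RE U^{2l}\le2(C_T/N)\,l!\,(C_Xq^2N)^l,\qquad l\ge1 .
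\]
Bernstein's inequality gives $\RP(|\|Wg\|_n^2-\RE U^2|>c_0/2)\le2e^{-cn/N}$.

Take a union bound over the $N$ cells, over at most $(p+1)^K$ coordinate sets, and over a $1/4$-net of size at most $9^{qK}$ for each. Passing from the net to the sphere at most doubles the deviation. This proves the two-sided inequality when $C_N$ is large relative to $C_K$.

Finally, (\ref{poly}) and Assumption X give $\RE\exp\{e_i^2/(CsN^{-2\alpha})\}\le2$. The exponential Markov inequality then bounds $\|e\|_n^2$. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{noise}.}
Condition on a design satisfying Lemma \ref{design}. We first show that $\|H\|_{op}\le\kappa_0$. Let $W_j^*$ be the adjoint of $W_j$ on $\cP_N$.

In case (a), use $\|\Pi_jv\|_n^2\le\|W_j^*v\|^2/c_0$ and $\sum_{j\in S_0}\|W_j^*v\|^2\le C_0\|v\|_n^2$. In case (b), $H=\sum E_i\Pi_{j_i}E_i$ for mutually orthogonal projections $E_i$, so $\|H\|_{op}\le1$. In case (c), write $P_Sv=\sum_{j\in S}W_jg_j$. Then $\Pi_jP_{S_j}^\perp v=\Pi_jP_{S_j}^\perp W_jg_j$, and hence
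\[
\la v,Hv\ra_n\le C_0\sum_j\|g_j\|^2\le\kappa_0\|v\|_n^2 .
\]

The rank of $H$ is at most $qLh$. It follows that $\|H^\circ\|_{op}\le2\kappa_0$ and $\|H^\circ\|_F\le\kappa_0\sqrt{qLh}$. The diagonal of $H^\circ$ vanishes, so $\la\boldsymbol\epsilon,H^\circ\boldsymbol\epsilon\ra_n$ has mean zero.

For independent centred sub-Gaussian variables, the Hanson--Wright inequality \cite{RV} bounds the deviation of a quadratic form with matrix $A$ by $C(\|A\|_F\sqrt x+\|A\|_{op}x)$, with probability at least $1-2e^{-x}$. Apply it, and the sub-Gaussian bound for linear forms, with $x=8h\log p$. By (\ref{res}), with probability at least $1-4p^{-8h}$,
\[
|\la\boldsymbol\epsilon,H^\circ\boldsymbol\epsilon\ra_n|\le Ch\lambda,\qquad|\la H^\circ(f+e),\boldsymbol\epsilon\ra_n|\le C\|H^\circ(f+e)\|_n\sqrt{h\lambda}.
\]
There are at most $3(p+1)^{3h}\le p^{7h}$ collections of size at most $h$. A union bound over these and over $h$ has total failure probability at most $8/p$. Expanding $\la\mathbf Y,H^\circ\mathbf Y\ra_n$ and using the bound on $\|e\|_n$ finishes the proof. \hfill$\Box$

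\medskip\noindent{\bf Proof of Lemma \ref{signal}.}
By (\ref{poly}), (\ref{res}) and the signal condition, $\|\beta_j-\pi_L\beta_j\|\le\delta\|\beta_j\|$ for $j\in S_0$, with $\delta$ as small as we wish. The same bound holds for $\beta_j-\pi_N\beta_j$ and for $\pi_N\beta_j-\pi_L\beta_j$.

We have $v=Wg$, where $g$ is supported on $S\cup M$ and $g_j=\pi_N\beta_j$ on $M$. Also $\|v\|_n\le\|f_M\|_n$. Lemma \ref{design} gives the first assertion.

For the second assertion, write
\[
\|v\|_n^2=\sum_{j\in M'}\la\Pi_jv,W_j\pi_L\beta_j\ra_n+\Big\la v,\sum_{j\in M'}W_j(\pi_N-\pi_L)\beta_j\Big\ra_n+\la v,f_{M\setminus M'}\ra_n .
\]
Each of the last two terms is at most $\|v\|_n^2/4$. The first is at most $(\sum_{M'}\|\Pi_jv\|_n^2)^{1/2}(2\kappa_0)^{1/2}\|v\|_n$. Hence
\[
\sum_{j\in M'}\|\Pi_jv\|_n^2\ge\|v\|_n^2/(8\kappa_0).
\]

It remains to bound the deleted blocks. Let $v_I$ be the part of $v$ in the fine cell $I$. For $g\in\cP_L$, (\ref{poly}) gives $\|g1_I\|^2\le q^2(L/N)\|g\|^2$. Therefore $\|\Pi_jv_I\|_n^2\le q^2L\|W_j^*v_I\|^2/(c_0N)$. Summing over $j\in M'$ and over $I$ gives at most $\kappa_0q^2(L/N)\|v\|_n^2$. The choice $C_L=16\kappa_0^2q^2$ completes the proof. \hfill$\Box$

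\medskip\noindent{\bf Proof of Lemma \ref{local}.}
Let $\theta(T)^TX$ be the projection of $U$, and suppose that $\sup_t|g(t)|\le1$. The projection is computed separately on each cell $I$ of $\cP_{m_2}$, which proves the second assertion.

On such a cell, $\|\theta1_I\|^2\le C\RE\{U^21_I(T)\}\le C/m_2$. So $\sup_t|\theta_\Lambda(t)|\le C$ by (\ref{poly}). Next, $\theta_S(T)^TX$ is the projection of $U-\theta_\Lambda(T)^TX$ onto the space generated by the core alone. That projection is computed separately on each cell of $\cP_{m_3}$. The same argument gives $\sup_t|\theta_S(t)|\le C$. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{estimate}.}
Let $\mathcal G=\RE(w\otimes w)$, so that $0\preceq I-\eta\mathcal G\preceq(1-c)I$. Let $\theta_*$ be the coefficient of the population projection of $U$, and put $\delta_i=\theta_i-\theta_*$. By (\ref{iter}),
\[
\delta_i=(I-\eta\mathcal G)\delta_{i-1}+\eta\zeta_i,
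\]
where $\zeta_i$ has conditional mean zero given the earlier batches. Thus $\|\RE\delta_i\|^2\le Cn(1-c)^{2i}$.

For a unit vector $\theta\in\Theta$, the conditional Cauchy--Schwarz inequality and Assumption X give
\[
\RE\la\zeta_i,\theta\ra^2\le\frac C{n_1}\int_0^1|\theta(t)|^2\{\sigma^2+\RE|\delta_{i-1}(t)|^2\}\,dt .
\]
Let $v_i$ be the operator norm of the covariance of $\delta_i$, and let $y_i=\sup_t\RE|\delta_i(t)|^2$. Using (\ref{poly}), we obtain
\begin{align*}
v_i&\le(1-c)v_{i-1}+C(\sigma^2+y_{i-1})/n_1,\\
y_i&\le Cn^2(1-c)^{2i}+q^2(m_3\#S+m_2\#\Lambda)v_i .
\end{align*}
Substitute the second inequality in the first. Since $(m_3\#S+m_2\#\Lambda)/n_1$ is small, the recursion contracts at rate $1-c/2$. After $k=\lceil C\log n\rceil$ steps we have $v_k\le C\sigma^2/n_1$ and $y_k\le C\sigma^2$, and $\mu=\RE\widehat\xi$ satisfies $\|\mu-\xi\|\le1/n$.

The same variance calculation applies to the last batch, with $\theta\in\Theta'$. Together with $\|\RE(w'\otimes w)\|_{op}\le C$, it shows that the covariance of $\widehat\xi$ has norm at most $v=C\sigma^2/n_1$.

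The inner product of two independent copies has mean $\|\mu\|^2$ and variance at most $v^2\dim\Theta'+2v\|\mu\|^2$. By Chebyshev's inequality it has the stated accuracy with probability at least $3/4$. Hoeffding's inequality gives the result for the median. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{rotate}.}
Write $\Gamma$ in blocks $\Gamma_{ab}$ with respect to the range and the kernel of $P$, of dimensions $d_1$ and $d_2$. Choose measurably a polar decomposition $\Gamma_{22}=U(\Gamma_{22}^T\Gamma_{22})^{1/2}$ with $U$ orthogonal. Put $\Gamma'={\rm diag}(I,U^T)\Gamma$. Then $P\Gamma'=P\Gamma$.

The singular values of $\Gamma_{22}$ are at most one, so
\[
{\rm tr}\,(\Gamma_{22}^T\Gamma_{22})^{1/2}\ge\|\Gamma_{22}\|_F^2=d_2-\|\Gamma_{12}\|_F^2 .
\]
Consequently,
\[
\|\Gamma'-I\|_F^2=2(d_1+d_2-{\rm tr}\,\Gamma')\le2(d_1-{\rm tr}\,\Gamma_{11})+2\|\Gamma_{12}\|_F^2 .
\]
The first term on the right equals $\|P(\Gamma-I)\|_F^2$, and $\|\Gamma_{12}\|_F\le\|P(\Gamma-I)\|_F$. \hfill$\Box$

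\end{document}
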